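# UNIVERSAL ORACLE INEQUALITIES FOR INTERACTING PARTICLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ particles with drift $\alpha(t)x-\beta(t)\int(x-y)\mu(dy)$ is observed continuously on $[0,T]$. We construct adaptive estimators of $\alpha$ and $\gamma=\alpha-\beta$ which satisfy oracle inequalities in empirical norm with leading constant one, an explicit numerical constant in the variance term, and no remainder. The inequalities hold for every $N\ge2$, every $T$, every initial configuration, all square integrable $\alpha,\beta$ and every finite collection of finite dimensional spaces. No condition of moments, nondegeneracy or stability is needed. The main tool is a chi-square type bound for the likelihood ratio statistic, which we deduce from the additivity of squared Bessel processes. A lower bound shows that the variance of a projection estimator has the optimal order on every space. We also prove an oracle inequality with leading constant one for an arbitrary known Lipschitz interaction.

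**Keywords and phrases:** Interacting particle systems, oracle inequalities, projection estimators, self-normalized martingales, squared Bessel processes.

## 1. Introduction

Diffusions in mean-field interaction are a standard model for large populations, and their probabilistic theory is classical (Sznitman, 1991). Their statistical study goes back to Kasonga (1990), who estimated the constant coefficients of a linear drift. Nonparametric results are more recent. Della Maestra and Hoffmann (2022) use kernel estimators for the drift, and Yao *et al.* (2022) use maximum likelihood. Belomestny *et al.* (2024) estimate an interaction function in the drift, and Amorino *et al.* (2026) one in the diffusion coefficient.

Our starting point is the work of Comte and Genon-Catalot (2023) on the system
$$dX_i(t)=\{\alpha(t)X_i(t)-\beta(t)[X_i(t)-\overline X(t)]\}dt+dW_i(t),\qquad i=1,\dots,N. \tag{1}$$
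Here $\overline X=N^{-1}\sum_iX_i$, the $W_i$ are independent Brownian motions, and the functions $\alpha,\beta$ are unknown. Their Theorem 1 bounds the risk, in empirical norm, of penalized projection estimators of $\alpha$ and $\gamma=\alpha-\beta$ by
$$C\inf_{m\in\mathcal M_N}\Big\{\text{squared bias of }S_m+\kappa\frac mN\Big\}+\frac cN . \tag{2}$$
The initial positions must be *i.i.d.*, with moments of all orders, nonzero mean and nonzero variance. The functions $\alpha,\beta$ must be continuous. The spaces $S_m$ are nested and satisfy a sup-norm condition, and $\mathcal M_N$ contains only those whose Gram matrix satisfies a stability condition. The proof gives $C=4$, leaves $\kappa$ unspecified, and produces a constant $c$ that depends on $T$, on the unknown functions and on the initial law. Most of these restrictions serve to make the empirical norm uniformly close to a deterministic one. That closeness fails, for instance, when the initial law is centred.

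Comte and Genon-Catalot (2024, 2025) later treated independent diffusions with drift $\sum_k\alpha_k(t)g_k(x)$, again by comparing empirical and deterministic Gram matrices. Leading constants close to one are known for continuous time regression with deterministic design (Konev and Pergamenchtchikov, 2009). For time varying autoregressions, Giraud *et al.* (2015) obtain adaptive predictors under a stability assumption.

In this paper, we remove all the assumptions listed after (2), asking only that $\alpha,\beta$ be square integrable. For spaces $S_m$ of dimension $m$, we obtain (2) with
$$C=1,\qquad \kappa=90,\qquad c=0,$$
and with no stability restriction on $m$ (Theorem 2). The result extends to arbitrary collections of spaces and comes with exponential deviation bounds. The estimator is a convex combination of projection estimators. Selecting a single one gives the constant $3$ in front of the bias, again with $c=0$. We also treat the nonlinear system that Comte and Genon-Catalot (2023) propose for further study in their concluding section, for any Lipschitz interaction (Theorem 3).

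The key step concerns the likelihood ratio statistic $R$ of a space of dimension $d$. We prove that $\mathbb E e^{R/5}\le e^{2d}$, whatever the space and the dynamics (Theorem 1). General self-normalized inequalities (de la Peña *et al.*, 2004, Abbasi-Yadkori *et al.*, 2011) require a regularization and involve a log-determinant. For arbitrary adapted designs, such losses cannot be avoided (Lattimore, 2023, Chen *et al.*, 2026). Our proof starts from the Gaussian integral of the method of mixtures and from Hölder's inequality. The latter is used in the same way by Bercu and Richou (2016) for an Ornstein-Uhlenbeck process with constant coefficient. The new point is that the fractional power created by Hölder's inequality is the Laplace transform of a squared Bessel process of fractional dimension. The determinant then cancels exactly.

The paper is organized as follows. Section 2 gives the assumption and the exponential inequality. Upper and lower bounds on a fixed space are in Section 3, and the adaptive results in Section 4. Section 5 is devoted to nonlinear interactions and Section 6 to concluding remarks. All proofs are in Section 7.

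## 2. Assumptions and preliminary properties

We write $X=(X_1,\dots,X_N)$, $W=(W_1,\dots,W_N)$, $\mathbb L^2=\mathbb L^2([0,T])$, and $|\cdot|$ for the Euclidean norm. Our only assumption on (1) is the following.

**[A]** $N\ge2$, $\alpha,\beta\in\mathbb L^2$, and the vector $X(0)$ is independent of $W$.

The initial positions may thus be deterministic, all equal, dependent or heavy tailed.

### 2.1. Reduction to an Ornstein-Uhlenbeck process

Let $V=N^{-1}\sum_i(X_i-\overline X)^2$. We treat three problems at once.

| Problem | $\theta$ | $n$ | $I(t)$ |
|---|---|---|---|
| estimation of $\alpha$ | $\alpha$ | $1$ | $N\overline X(t)^2$ |
| estimation of $\gamma$ | $\gamma$ | $N-1$ | $NV(t)$ |
| estimation of $\alpha$ when $\beta\equiv0$ | $\alpha$ | $N$ | $\sum_iX_i(t)^2$ |

**Proposition 1.** *Assume* **[A]**. *In each of the three problems:*

(i) *There is a known linear image $Z$ of $X$, with values in $\mathbb R^n$, such that $I=|Z|^2$ and*
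$$dZ(t)=\theta(t)Z(t)dt+dB(t),$$
*where $B$ is a standard Brownian motion independent of $X(0)$.*

(ii) *Given $X(0)$, and for each integer $k\geq1$, the process $I$ has the law of the sum of $k$ independent copies of a nonnegative continuous process $I^{[k]}$.*

### 2.2. An exponential inequality

For $h\in\mathbb L^2$, set
$$Q(h)=\int_0^Th^2(t)I(t)dt,\qquad M(h)=\int_0^Th(t)Z(t)\cdot dB(t).$$
For each $t>0$ we have $I(t)>0$ almost surely. By Fubini's theorem, $Q$ is almost surely positive definite on $\mathbb L^2$. On a finite dimensional space we always use the linear version of $M$ obtained from a basis, so that $M(h)$ makes sense for random $h$.

Let $S\subset\mathbb L^2$ have basis $\varphi=(\varphi_1,\dots,\varphi_d)^\top$. For a continuous function $y\ge0$, put $\Psi(y)=\int_0^T\varphi\varphi^\top y\,dt$. With $\mathbf M=(M(\varphi_j))_{j\le d}$, define
$$R(S)=\sup_{h\in S}\{2M(h)-Q(h)\}=\mathbf M^\top\Psi(I)^{-1}\mathbf M .$$
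Replacing $h$ by $\eta h$ shows that
$$2M(h)\le\eta Q(h)+R(S)/\eta,\qquad h\in S,\ \eta>0. \tag{3}$$

**Theorem 1.** *Assume* **[A]**. *For every subspace $S\subset\mathbb L^2$ of dimension $d\ge1$, every integer $p\ge2$ and every $\lambda\in(0,1)$,*
$$\mathbb E\exp\Big(\frac{\lambda(p-1)}{2p}R(S)\Big)\le\frac{K_p^{\,d}}{(1-\lambda)^{d/2}},\qquad K_p=\min\Big\{2p-1,\ 1+\frac{2pd}{n}\Big\}. \tag{4}$$
*In particular,*
$$\mathbb E\,e^{R(S)/5}\le e^{2d}. \tag{5}$$

If $n\to\infty$ and then $p\to\infty$, (4) becomes the moment generating function of the $\chi^2_d$ law.

No bound like (5) holds for general martingales, even with $d=1$. To see this, replace $Z$ by $\mathbf 1_{[0,\tau]}$, where $\tau=\inf\{t\ge\varepsilon:B(t)^2\ge At\}\wedge T$, and let $S$ be the space of constants. Then $R(S)=B(\tau)^2/\tau$. For any $A$, the law of the iterated logarithm gives $\mathbb P(R(S)\ge A)\to1$ as $\varepsilon\to0$.

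## 3. Estimation of $\alpha$ and $\gamma$ on a fixed space

### 3.1. The contrast

The empirical norm and the contrast are
$$\|h\|_N^2=\frac{Q(h)}N,\qquad U_N(h)=\|h\|_N^2-\frac2N\int_0^Th(t)Z(t)\cdot dZ(t).$$
They are those of Comte and Genon-Catalot (2023), where the three norms are denoted by $\|\cdot\|_X$, $\|\cdot\|_{\sqrt V}$ and $\|\cdot\|_{\sqrt Y}$. By Proposition 1,
$$NU_N(h)=Q(h-\theta)-Q(\theta)-2M(h). \tag{6}$$
The projection estimator is $\widehat\theta_S=\arg\min_{h\in S}U_N(h)$. We do not truncate it.

### 3.2. Upper and lower bounds for the risk

**Proposition 2.** *Assume* **[A]**. *For every subspace $S\subset\mathbb L^2$ of dimension $d\geq1$,*
$$\mathbb E\|\widehat\theta_S-\theta\|_N^2\le\inf_{h\in S}\mathbb E\|h-\theta\|_N^2+\min\Big\{10,\ 1+40\Big(\frac dn\Big)^{1/3}\Big\}\frac dN .$$

**Proposition 3.** *Fix $N$, $T$, the law of $X(0)$ and, in the first two problems, the one of $\alpha,\gamma$ that is not being estimated. For every subspace $S\subset\mathbb L^2$ of dimension $d\geq1$ and every $\mathbb L^2$-valued estimator $\widetilde\theta$ based on $(X(t))_{t\le T}$,*
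$$\sup_{\theta\in S}\mathbb E_\theta\|\widetilde\theta-\theta\|_N^2\ge\frac dN .$$

The minimax risk over $S$ therefore always lies between $d/N$ and $10d/N$. For $\gamma$, it is equivalent to $d/N$ as soon as $d=o(N)$, uniformly in $S$, $T$ and the initial law.

## 4. Adaptive estimators

Let $(S_m)_{m\in\mathcal M}$ be any finite collection of subspaces of $\mathbb L^2$, of finite dimensions $d_m\ge1$. Write $\widehat\theta_m=\widehat\theta_{S_m}$. As in Barron *et al.* (1999), choose weights $\Delta_m$ with $\sum_me^{-\Delta_m}\le1$. Set
$$L_m=2d_m+\Delta_m .$$

Our first procedure selects one model:
$$\widehat m\in\arg\min_{m\in\mathcal M}\{U_N(\widehat\theta_m)+\kappa L_m/N\}.$$
The second is the $Q$-aggregation of Dai *et al.* (2012), applied without sample splitting as in Bellec (2018). Let functions $h_m$ and numbers $\mathrm{pen}(m)$ be given, both possibly random. For a probability vector $u$ on $\mathcal M$, put $h_u=\sum_mu_mh_m$. The *aggregate* is $h_{\widehat u}$, where $\widehat u$ minimizes
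$$U_N(h_u)+\sum_mu_m\Big\{\frac12\|h_m-h_u\|_N^2+\frac{\mathrm{pen}(m)}N\Big\}. \tag{7}$$
This is a convex quadratic program. We denote by $\overline\theta$ the aggregate of the $\widehat\theta_m$ with $\mathrm{pen}(m)=10L_m$.

**Theorem 2.** *Assume* **[A]** *and let $\kappa\ge20$. There is a random variable $\zeta$ with $\mathbb Ee^\zeta\le1$ such that, almost surely,*
$$\|\overline\theta-\theta\|_N^2\le\min_{m\in\mathcal M}\Big\{\inf_{h\in S_m}\|h-\theta\|_N^2+\frac{30L_m}N\Big\}+\frac{15\zeta}N, \tag{8}$$
$$\|\widehat\theta_{\widehat m}-\theta\|_N^2\le\min_{m\in\mathcal M}\Big\{3\inf_{h\in S_m}\|h-\theta\|_N^2+\frac{4\kappa L_m}N\Big\}+\frac{40\zeta}N. \tag{9}$$
*In particular $\mathbb P(\zeta>x)\le e^{-x}$ for all $x>0$, $\mathbb E\zeta\le0$, and*
$$\mathbb E\|\overline\theta-\theta\|_N^2\le\min_{m\in\mathcal M}\Big\{\inf_{h\in S_m}\mathbb E\|h-\theta\|_N^2+\frac{30L_m}N\Big\}. \tag{10}$$

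To compare with (2), take $d_m=\Delta_m=m$ for $1\le m\le N$. Under their assumptions and in their notation, Comte and Genon-Catalot (2023) show that $\mathbb E\|h\|_X^2\le(1+\lambda_T^\star/N)\|h\|_x^2$ and $\mathbb E\|h\|^2_{\sqrt V}=(1-1/N)\|h\|^2_{\sqrt v}$, where $\|\cdot\|_x$ and $\|\cdot\|_{\sqrt v}$ are the limiting norms. Hence (10) gives
$$\mathbb E\|\overline\alpha-\alpha\|_X^2\le\min_{m\le N}\Big\{\Big(1+\frac{\lambda^\star_T}N\Big)\inf_{h\in S_m}\|h-\alpha\|_x^2+\frac{90m}N\Big\},$$
$$\mathbb E\|\overline\gamma-\gamma\|_{\sqrt V}^2\le\min_{m\le N}\Big\{\Big(1-\frac1N\Big)\inf_{h\in S_m}\|h-\gamma\|_{\sqrt v}^2+\frac{90m}N\Big\}.$$
These are the two inequalities of their Theorem 1, with leading constants one, no remainder and no stability constraint. The third problem improves their Theorem 2 in the same way.

**Example 1 (smooth coefficients).** Suppose that the squared $\mathbb L^2$-distance from $\theta$ to $S_m$ is at most $Am^{-2r}$, and let $w=\sup_t\mathbb EI(t)/N$. The risk is at most $\min_{m\le N}\{wAm^{-2r}+90m/N\}$. For bounded $w$, this is $O(N^{-2r/(2r+1)})$. It applies, for instance, to the estimation of $\gamma$ when all particles start from the same point.

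**Example 2 (change points).** Fix a grid of $\nu$ points in $(0,T)$. To each subset of $k$ points, attach the corresponding space of step functions and the weight $1+k\log\nu$. If $\theta$ is a step function with $k$ jumps on the grid, then
$$\mathbb E\|\overline\theta-\theta\|_N^2\le30\,(2k+3+k\log\nu)/N .$$
The bound does not depend on $T$ or on the values of $\theta$. The system may switch freely between contracting and explosive regimes.

When $n$ is large, a much smaller penalty is enough. The threshold $1$ below is the minimal penalty of the Gaussian white noise model (Birgé and Massart, 2007).

**Proposition 4.** *For each $\kappa>1$ there are $c_\kappa,C_\kappa>0$, depending on $\kappa$ only, with the following property. Assume* **[A]**, *and let $S_1\subset\dots\subset S_{m^*}$ with $d_m=m$ and $m^*\le c_\kappa n$. If $\widetilde m$ minimizes $U_N(\widehat\theta_m)+\kappa m/N$, then*
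$$\mathbb E\|\widehat\theta_{\widetilde m}-\theta\|_N^2\le C_\kappa\min_{m\le m^*}\Big\{\inf_{h\in S_m}\mathbb E\|h-\theta\|_N^2+\frac mN\Big\}.$$

## 5. Estimation with a nonlinear interaction

Let $F$ be a known Lipschitz function and consider
$$dX_i(t)=\Big\{\alpha(t)X_i(t)-\frac{\beta(t)}N\sum_{j=1}^NF(X_i(t)-X_j(t))\Big\}dt+dW_i(t). \tag{11}$$
This is a special case of the model $dX(t)=G(X(t))\theta(t)dt+dW(t)$ under the following assumption.

**[B]** The known map $G:\mathbb R^N\to\mathbb R^{N\times\ell}$ is $\Lambda$-Lipschitz for the Hilbert-Schmidt norm, $\theta\in\mathbb L^2([0,T],\mathbb R^\ell)$, and $X(0)$ is independent of $W$.

For (11), $\ell=2$ and $\theta=(\alpha,\beta)^\top$. When $x$ is changed by $z$, the $i$-th entry of the second column of $G(x)$ changes by at most $\|F\|_{\rm Lip}(|z_i|+N^{-1}\sum_j|z_j|)$. So we may take $\Lambda^2=1+4\|F\|_{\rm Lip}^2$, which does not depend on $N$.

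In this section, for $h:[0,T]\to\mathbb R^\ell$,
$$Q(h)=\int_0^T|G(X)h|^2dt,\qquad M(h)=\int_0^TG(X)h\cdot dW,\qquad\|h\|_r^r=\int_0^T|h|^rdt .$$
With $\|h\|_N^2=Q(h)/N$ and $U_N(h)=\|h\|_N^2-\frac2N\int_0^TG(X)h\cdot dX$, identity (6) remains true. Take a finite collection of finite dimensional spaces $S_m\subset\mathbb L^4([0,T],\mathbb R^\ell)$, with $L_m$ as before. Define
$$\check\theta_m=\arg\min_{h\in S_m}\{NU_N(h)+3\|h\|_4^4\}.$$
Let $\check\theta$ be the aggregate (7) of the $\check\theta_m$ with $\mathrm{pen}(m)=\|\check\theta_m\|_4^4+20L_m$. No unknown quantity enters this definition.

**Theorem 3.** *Under* **[B]**,
$$\mathbb E\|\check\theta-\theta\|_N^2\le\min_{m\in\mathcal M}\inf_{h\in S_m}\Big\{\mathbb E\|h-\theta\|_N^2+\frac{80L_m+4\|h\|_4^4}N\Big\}+\frac{1200\,\ell^4\Lambda^4T^3e^{4\Lambda\|\theta\|_1}}N .$$

Neither identifiability nor the existence of a mean-field limit is assumed. In (11), suppose that $\mathbb E|X(0)|^2=O(N)$ and that $\alpha,\beta$ have periodic Sobolev regularity $r\ge1$. Their Fourier sums are uniformly bounded, so the trigonometric spaces give the rate $N^{-2r/(2r+1)}$ without knowledge of $r$.

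## 6. Concluding remarks

In the linear system (1), adaptive estimation in empirical norm obeys the same bounds as in Gaussian white noise, up to numerical constants. This holds even when the empirical norm does not concentrate. We have not optimized the constants in Theorems 2 and 3.

Like (2), our bounds concern the empirical norm, which measures the error on the drift along the observed paths. Passing to the unweighted $\mathbb L^2$-norm requires some nondegeneracy. For instance, when $X(0)=0$ the law of $\sqrt N\,\overline X$ does not depend on $N$, and $\alpha$ cannot be estimated consistently in $\mathbb L^2$ with $T$ fixed and $\gamma$ unknown.

We do not know whether the remainder in Theorem 3 can be made independent of $\theta$ and $T$. We have not considered discrete observations.

## 7. Proofs

None of the constants depends on $X(0)$. We may therefore condition on $X(0)$, and we take it deterministic throughout, except in Section 7.4.

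### 7.1. Proof of Proposition 1

The drift of $X$ is $\alpha\Pi X+\gamma(\mathrm{Id}-\Pi)X$, where $\Pi$ is the orthogonal projection on the line spanned by $(1,\dots,1)$. Let $Z$ and $B$ be the coordinates of $X$ and $W$ along an orthonormal basis of this line, of its orthogonal complement, or of $\mathbb R^N$, according to the problem. This gives (i).

Put $\Theta(t)=\int_0^t\theta$ and $\tau(t)=\int_0^te^{-2\Theta}$. Then $Z(t)=e^{\Theta(t)}(Z(0)+\int_0^te^{-\Theta}dB)$. So $I$ has the law of $e^{2\Theta}\,Y\circ\tau$, where $Y$ is a squared Bessel process of dimension $n$ started at $|Z(0)|^2$.

Squared Bessel processes exist in every real dimension $\ge0$. A sum of independent ones is again a squared Bessel process, with dimensions and starting points added (Shiga and Watanabe, 1973; Revuz and Yor, 1999, Theorem XI.1.2). Thus (ii) holds with $I^{[k]}=e^{2\Theta}\,Y_k\circ\tau$, where $Y_k$ has dimension $n/k$ and starts at $|Z(0)|^2/k$. □

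### 7.2. Proof of Theorem 1

For an integrable function $q\ge0$, write $\langle q,y\rangle=\int_0^Tqy\,dt$. Let $D(y)=\det\Psi(y)$ and $J=I^{[p]}$.

**Lemma 1.** *For every deterministic integrable $q\ge0$,*
$$\Big(\mathbb E\big[D(I)^pe^{-\langle q,I\rangle}\big]\Big)^{1/p}\le(pK_p)^d\,\mathbb E\big[D(J)e^{-\langle q,J\rangle}\big].$$

**Proof of Lemma 1.** For each of the processes $Y=I$ and $Y=I^{[k]}$, we denote by $\mathbb E_q$ the expectation under the tilted measure with density $e^{-\langle q,Y\rangle}/\mathbb Ee^{-\langle q,Y\rangle}$. We write $\|\cdot\|_{r,q}$ for the corresponding $L^r$-norm.

The density factorizes over independent summands. Hence the tilted $I$ is distributed as the sum of $k$ independent copies of the tilted $I^{[k]}$, and
$$\mathbb Ee^{-\langle q,J\rangle}=\big(\mathbb Ee^{-\langle q,I\rangle}\big)^{1/p}.$$
The lemma is therefore equivalent to $\|D(I)\|_{p,q}\le(pK_p)^d\,\mathbb E_qD(J)$. Andréief's identity reads
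$$D(y)=\frac1{d!}\int_{[0,T]^d}\big[\det(\varphi_j(t_l))_{j,l}\big]^2\prod_{l=1}^dy(t_l)\,dt_1\cdots dt_d .$$
By Minkowski's integral inequality, it is enough to prove, for fixed $t_1,\dots,t_d$, that
$$\mathbb E_q\prod_lI(t_l)\le p^d\,\mathbb E_q\prod_lJ(t_l), \tag{12}$$
$$\Big\|\prod_lI(t_l)\Big\|_{p,q}\le K_p^d\,\mathbb E_q\prod_lI(t_l). \tag{13}$$
All moments below are finite, because the densities are bounded, $Z$ is Gaussian, and $I^{[k]}$ is stochastically dominated by $I$.

*Step 1: proof of (12).* For a nonempty $E\subset\{1,\dots,d\}$, let $c(E)$ be the joint cumulant of $(I(t_l))_{l\in E}$ under the tilted measure. The corresponding cumulant of $I^{[k]}$ is $c(E)/k$. The moment-cumulant formula gives
$$\mathbb E_q\prod_{l\in E}I^{[k]}(t_l)=\sum_{\pi}k^{-|\pi|}\prod_{E'\in\pi}c(E'), \tag{14}$$
where $\pi$ runs over the partitions of $E$ and $|\pi|$ is the number of blocks. The left side is nonnegative. Multiplying by $k$ and letting $k\to\infty$ shows that $c(E)\ge0$ for every $E$.

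Now take $E=\{1,\dots,d\}$. Since $|\pi|\le d$, comparing (14) for $k=1$ and $k=p$ gives (12). Keeping only the partition into singletons also gives
$$\prod_l\mathbb E_qI(t_l)\le\mathbb E_q\prod_lI(t_l). \tag{15}$$

*Step 2: the tilted process is Gaussian.* We claim that, under the tilted measure, the vectors $(Z_i(t_1),\dots,Z_i(t_d))$, $i\le n$, are independent and Gaussian, with a common covariance matrix.

Under $\mathbb P$, the processes $Z_i$ have these properties. Suppose first that $\langle q,I\rangle$ is replaced by a finite sum $\sum_jq_j|Z(s_j)|^2$ with $q_j\ge0$. The density then factorizes over $i$. Each factor turns a Gaussian vector into a Gaussian vector whose covariance does not depend on the original mean. So the claim holds in this case.

Now let the $q_j$ be the integrals of $q$ over the cells of a partition of $[0,T]$, with $s_j$ in the $j$-th cell, and let the mesh tend to zero. By continuity of $Z$, the densities converge boundedly. The claim passes to the limit.

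*Step 3: (13) with the constant $2p-1$.* By Gaussian hypercontractivity, a polynomial $f$ of degree at most $d$ in a Gaussian vector satisfies $\|f\|_{L^{2p}}\le(2p-1)^{d/2}\|f\|_{L^2}$ (Janson, 1997, Chapter 5). We have $\prod_lI(t_l)=\sum_{\mathbf i}f_{\mathbf i}^2$, where $f_{\mathbf i}=\prod_lZ_{i_l}(t_l)$ and $\mathbf i\in\{1,\dots,n\}^d$. By Step 2,
$$\Big\|\prod_lI(t_l)\Big\|_{p,q}\le\sum_{\mathbf i}\|f_{\mathbf i}\|_{2p,q}^2\le(2p-1)^d\,\mathbb E_q\prod_lI(t_l).$$

*Step 4: (13) with the constant $1+2pd/n$.* By Step 2, the tilted law of $Z(t)$ is $\mathcal N(\mu,\sigma^2\mathrm{Id}_n)$ for some $\mu,\sigma$. Put $w=\mathbb E_qI(t)=|\mu|^2+n\sigma^2$. Since $j\le2^{j-1}$ and $\sigma^2\le w/n$, the $j$-th cumulant of $I(t)$ satisfies
$$2^{j-1}(j-1)!\,\sigma^{2j-2}(n\sigma^2+j|\mu|^2)\le(j-1)!\,(4w/n)^{j-1}w .$$
The right side is the $j$-th cumulant of the Gamma law with shape $n/4$ and mean $w$. Moments are polynomials in the cumulants with nonnegative coefficients. So, for every integer $r\ge1$,
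$$\mathbb E_qI(t)^r\le w^r\prod_{i=0}^{r-1}(1+4i/n)\le w^r(1+2r/n)^r,$$
by the arithmetic-geometric mean inequality. Take $r=pd$. Hölder's inequality and (15) give
$$\Big\|\prod_lI(t_l)\Big\|_{p,q}\le\prod_l\|I(t_l)\|_{pd,q}\le\Big(1+\frac{2pd}n\Big)^d\,\mathbb E_q\prod_lI(t_l).\qquad\square$$

We now prove (4). Let $r=p/(p-1)$, $c=r/\lambda>r$ and $\Psi=\Psi(I)$. Two Gaussian integrals give
$$e^{R(S)/(2c)}=\frac{c^{d/2}}{(2\pi)^d}\,D(I)\int_{\mathbb R^d}\int_{\mathbb R^d}\exp\Big(a\cdot\mathbf M-\frac c2a^\top\Psi a-\frac12b^\top\Psi b\Big)da\,db .$$
The integrand equals $\mathcal E_a\,e^{-\langle q_{a,b},I\rangle/p}$, where
$$\mathcal E_a=\exp\Big(a\cdot\mathbf M-\frac r2a^\top\Psi a\Big),\qquad q_{a,b}=\frac p2\big[(c-r)(a\cdot\varphi)^2+(b\cdot\varphi)^2\big].$$
The variable $\mathcal E_a^r$ is the terminal value of an exponential local martingale, so $\mathbb E\mathcal E_a^r\le1$. Hölder's inequality and Lemma 1 yield
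$$\mathbb E\big[\mathcal E_aD(I)e^{-\langle q_{a,b},I\rangle/p}\big]\le(pK_p)^d\,\mathbb E\big[D(J)e^{-\langle q_{a,b},J\rangle}\big].$$
For every path of $J$,
$$\iint D(J)e^{-\langle q_{a,b},J\rangle}da\,db=(2\pi)^dp^{-d}(c-r)^{-d/2}\,\mathbf 1_{D(J)>0}.$$
By Tonelli's theorem, $\mathbb Ee^{R(S)/(2c)}\le K_p^d\,(c/(c-r))^{d/2}$, which is (4). For (5), take $p=2$ and $\lambda=4/5$, and note that $3\sqrt5<e^2$. □

### 7.3. Proof of Proposition 2

By (6), the coefficients of $\widehat\theta_S$ differ from those of the $Q$-orthogonal projection of $\theta$ on $S$ by $\Psi(I)^{-1}\mathbf M$. Hence
$$Q(\widehat\theta_S-\theta)=\inf_{h\in S}Q(h-\theta)+R(S). \tag{16}$$
By (5) and Jensen's inequality, $\mathbb ER(S)\le10d$. This settles the case $d>n$.

Next, take $\lambda=1/p$ in (4) and set $s=(p-1)/(2p^2)$. Since $\log K_p\le2pd/n$ and $-\log(1-1/p)\le1/(p-1)$,
$$\log\mathbb Ee^{sR(S)}\le sd\Big[\Big(\frac p{p-1}\Big)^2+\frac{8p^2d}n\Big]. \tag{17}$$
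If $u=(d/n)^{1/3}\le1$, choose $p=\lfloor1/u\rfloor+1$. Then $p\le2/u$ and $p-1\ge1/(2u)$, so the bracket is at most $(1+2u)^2+32u\le1+40u$. Jensen's inequality concludes the proof. □

### 7.4. Proof of Proposition 3

Take $\varphi$ orthonormal in $\mathbb L^2$ and write $\Psi=\Psi(I)$. For $s>0$, use the prior $\theta=\sqrt s\,\xi\cdot\varphi$ with $\xi\sim\mathcal N(0,\mathrm{Id}_d)$.

As $Q(\theta)$ is finite on every continuous path, the likelihood with respect to $\theta=0$ is $\exp(\int_0^T\theta Z\cdot dZ-Q(\theta)/2)$ (Liptser and Shiryaev, 2001, Chapter 7). The posterior law of the coefficients of $\theta$ is therefore Gaussian, with covariance $(\Psi+s^{-1}\mathrm{Id})^{-1}$. So, under the joint law of $(\theta,X)$,
$$\mathbb EQ(\widetilde\theta-\theta)\ge\mathbb E\,\mathrm{Tr}\big[\Psi(\Psi+s^{-1}\mathrm{Id})^{-1}\big]=d-\mathbb E\,\mathrm{Tr}(A^{-1}),$$
where $A=\mathrm{Id}+s\Psi=\int_0^T\varphi\varphi^\top(1+sI)dt$. It remains to show that $\mathbb E\,\mathrm{Tr}(A^{-1})\to0$ as $s\to\infty$.

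For $a\in\mathbb R^d$ and $b=A^{-1}a$, the Cauchy-Schwarz inequality gives
$$(a\cdot b)^2=\Big(\int_0^T(a\cdot\varphi)(b\cdot\varphi)dt\Big)^2\le b^\top Ab\int_0^T\frac{(a\cdot\varphi)^2}{1+sI}dt .$$
Here $a\cdot b=b^\top Ab=a^\top A^{-1}a$. Summing over the canonical basis, we get
$$\mathrm{Tr}(A^{-1})\le\int_0^T\frac{|\varphi(t)|^2}{1+sI(t)}dt .$$

Fix $t>0$. Given $\xi$ and $X(0)$, the variable $\sqrt sZ_1(t)$ is Gaussian with variance
$$s\int_0^te^{2\int_u^t\theta}du=\int_0^{st}\exp\Big(2\sqrt s\int_{t-v/s}^t\xi\cdot\varphi\Big)dv .$$
For fixed $v$, the exponent is at most $2\sqrt v\,\big(\int_{t-v/s}^t(\xi\cdot\varphi)^2\big)^{1/2}$ in absolute value, and this tends to $0$. By Fatou's lemma, the variance tends to infinity. Hence $\mathbb E(1+sI(t))^{-1}\to0$, and dominated convergence ends the proof. □

### 7.5. Proof of Theorem 2

The following lemma is the deterministic argument behind $Q$-aggregation (Dai *et al.*, 2012, Bellec, 2018). It uses only (6), so it also applies in the setting of Section 5.

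**Lemma 2.** *Let $h_m\in S_m$ for $m\in\mathcal M$. For every $k\in\mathcal M$, the aggregate satisfies*
$$Q(h_{\widehat u}-\theta)\le Q(h_k-\theta)+\mathrm{pen}(k)+\max_j\big\{2M(h_j-h_k)-\tfrac12Q(h_j-h_k)-\mathrm{pen}(j)\big\}.$$

**Proof of Lemma 2.** Let $C(u)$ be $N$ times the criterion (7). For every $g$,
$$\sum_ju_jQ(h_j-g)=\sum_ju_jQ(h_j-h_u)+Q(h_u-g). \tag{18}$$
With $g=0$, this shows that $C(u)-\frac12Q(h_u)$ is linear in $u$. The first order condition at $\widehat u$, in the direction of the $k$-th vertex, therefore gives
$$NU_N(h_k)+\mathrm{pen}(k)\ge C(\widehat u)+\tfrac12Q(h_{\widehat u}-h_k).$$
By (18) with $g=h_k$, the right side equals $NU_N(h_{\widehat u})+\sum_j\widehat u_j\{\frac12Q(h_j-h_k)+\mathrm{pen}(j)\}$. Insert (6) and use the linearity of $M$. □

Put $R_{jk}=R(S_j+S_k)$ and
$$\zeta=\log\sum_{j,k\in\mathcal M}\exp(R_{jk}/5-L_j-L_k).$$
Since $\dim(S_j+S_k)\le d_j+d_k$, (5) gives $\mathbb Ee^\zeta\le(\sum_je^{-\Delta_j})^2\le1$. By construction,
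$$R_{jk}\le5(L_j+L_k+\zeta)\qquad\text{for all }j,k. \tag{19}$$
Fix $k$. Let $h$ be the $Q$-orthogonal projection of $\theta$ on $S_k$, and set $b_k=Q(h-\theta)$.

*Proof of (8).* By (3) with $\eta=1/2$ and (19), the maximum in Lemma 2 is at most $10(L_k+\zeta)$. By (16) and (19), $Q(\widehat\theta_k-\theta)\le b_k+10L_k+5\zeta$. Adding $\mathrm{pen}(k)=10L_k$, we obtain $Q(\overline\theta-\theta)\le b_k+30L_k+15\zeta$.

*Proof of (9).* Write $g=\widehat\theta_{\widehat m}$. The definition of $\widehat m$ and (6) give
$$Q(g-\theta)\le b_k+2M(g-h)+\kappa L_k-\kappa L_{\widehat m}. \tag{20}$$
By (3) with $\eta=1/4$, (19) and $Q(g-h)\le2Q(g-\theta)+2b_k$,
$$2M(g-h)\le\tfrac12Q(g-\theta)+\tfrac12b_k+20(L_k+L_{\widehat m}+\zeta).$$
As $\kappa\ge20$, it follows that $Q(g-\theta)\le3b_k+4\kappa L_k+40\zeta$.

The last assertions follow from the inequalities of Markov and Jensen. □

### 7.6. Proof of Proposition 4

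Fix $1<\kappa''<\kappa'<\kappa$. Choose $p$, and then $c_\kappa$, so that the bracket in (17) is at most $\kappa''$ whenever $d\le c_\kappa n$. The variable $\xi=\max_m\{R(S_m)-\kappa'm\}$ satisfies
$$\mathbb Ee^{s\xi}\le\sum_{m\ge1}e^{-s(\kappa'-\kappa'')m},$$
so $\mathbb E\xi$ is bounded above by a function of $\kappa$.

Let $g=\widehat\theta_{\widetilde m}$, let $h,b_k$ be as in Section 7.5, and put $\eta=\kappa'/\kappa<1$. The spaces are nested, so $R(S_k+S_{\widetilde m})\le\kappa'(k+\widetilde m)+\xi$. Arguing as for (20) and using (3), we get
$$Q(g-\theta)\le b_k+\eta Q(g-h)+2\kappa k+\xi/\eta .$$
Now use $Q(g-h)\le(1+\varepsilon)Q(g-\theta)+(1+1/\varepsilon)b_k$, with $\varepsilon>0$ such that $\eta(1+\varepsilon)<1$, and take expectations. The constant term is absorbed because $k\ge1$. □

### 7.7. Proof of Theorem 3

Let $H(t)=(G(X(t))^\top G(X(t)))^{1/2}$, so that $Q(h)=\int_0^T|Hh|^2dt$. The matrix $\overline H(t)=\mathbb EH(t)$ is bounded on $[0,T]$. Set
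$$\delta(t)=\|H(t)-\overline H(t)\|_{\rm HS},\qquad\Xi=\int_0^T\delta^4dt,\qquad Q_0(h)=\int_0^T|\overline Hh|^2dt,\qquad P(h)=\|h\|_4^4 .$$
We have $\big||Hh|-|\overline Hh|\big|\le\delta|h|$ and $2\delta^2|h|^2\le\delta^4+|h|^4$. Hence, for all $h$ simultaneously,
$$Q(h)\le2Q_0(h)+P(h)+\Xi,\qquad Q_0(h)\le2Q(h)+P(h)+\Xi. \tag{21}$$

**Lemma 3.** $\mathbb E\,\Xi\le20\,\ell^4\Lambda^4T^3e^{4\Lambda\|\theta\|_1}$.

**Proof of Lemma 3.** The noise is additive, so the equation can be solved for any continuous driving path. By Gronwall's lemma, the solution is an $e^{\Lambda\|\theta\|_1}$-Lipschitz function of that path for the uniform norm.

Replace $W$ by its linear interpolation on a regular grid. For the uniform norm, this interpolation is a $\sqrt T$-Lipschitz function of the standard Gaussian vector of normalized increments. Moreover, $A\mapsto(A^\top A)^{1/2}$ is $\sqrt2$-Lipschitz for the Hilbert-Schmidt norm (Araki and Yamagami, 1981; rectangular matrices are padded with zeros).

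Each entry $f$ of $H(t)-\mathbb EH(t)$ is then a centred $\sigma$-Lipschitz function of a standard Gaussian vector, with $\sigma^2=2\Lambda^2Te^{2\Lambda\|\theta\|_1}$. The Gaussian Poincaré inequality gives $\mathbb Ef^2\le\sigma^2$ and $\mathrm{Var}(f^2)\le4\sigma^2\mathbb Ef^2$. Thus $\mathbb Ef^4\le5\sigma^4$, and $\mathbb E\delta(t)^4\le5\ell^4\sigma^4$.

As the mesh tends to zero, the uniform distance between $W$ and its interpolation tends to zero in $L^4$. The bound therefore holds for $W$ itself. Integrating over $t$ gives the lemma. □

**Lemma 4.** *Let $S\subset\mathbb L^4([0,T],\mathbb R^\ell)$ have dimension $d\geq1$. There is a variable $\zeta_S$ with $\mathbb Ee^{\zeta_S}\le1$ such that, for all $h\in S$,*
$$2M(h)\le\tfrac12Q(h)+\tfrac18P(h)+40d+20\zeta_S+30\,\Xi .$$

**Proof of Lemma 4.** We use a shift of the mixing measure, as in PAC-Bayesian arguments (Catoni, 2007). Let $\Phi=Q_0+P$, and let $\rho$ be the probability on $S$ with density proportional to $e^{-\Phi}$. It is deterministic and symmetric. Differentiating $\int e^{-\Phi(sg)}dg=s^{-d}\int e^{-\Phi(g)}dg$ at $s=1$ gives
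$$\int(2Q_0+4P)\,d\rho=d. \tag{22}$$
Set $\zeta_S=\log\int e^{M(g)-Q(g)/2}\rho(dg)$, so that $\mathbb Ee^{\zeta_S}\le1$. The change of variable $g\mapsto g+h$, Jensen's inequality and the symmetry of $\rho$ yield
$$\begin{aligned}\zeta_S&\ge\int\Big[M(g+h)-\tfrac12Q(g+h)-\Phi(g+h)+\Phi(g)\Big]\rho(dg)\\&=M(h)-\tfrac12Q(h)-Q_0(h)-\int\Big[\tfrac12Q(g)+P(g+h)-P(g)\Big]\rho(dg).\end{aligned}$$
We have $P(g+h)\le8P(g)+8P(h)$. By (21) and (22), the last integral is at most
$$8P(h)+\tfrac12\Xi+\int\big(Q_0+\tfrac{15}2P\big)d\rho\le8P(h)+\tfrac12\Xi+2d .$$
Bounding $Q_0(h)$ by (21), we obtain
$$M(h)\le\tfrac52Q(h)+9P(h)+2d+\zeta_S+\tfrac32\Xi .$$
Apply this to $h/10$ and multiply by $20$. □

Let $\zeta=\log\sum_{j,k}\exp(\zeta_{S_j+S_k}-\Delta_j-\Delta_k)$. Then $\mathbb Ee^\zeta\le1$. By Lemma 4 and $P(g-h)\le8P(g)+8P(h)$, for all $g\in S_j$ and $h\in S_k$,
$$2M(g-h)-\tfrac12Q(g-h)\le P(g)+P(h)+20(L_j+L_k+\zeta)+30\,\Xi. \tag{23}$$
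Lemma 2 and (23) give, for each $k$,
$$Q(\check\theta-\theta)\le Q(\check\theta_k-\theta)+2P(\check\theta_k)+40L_k+20\zeta+30\,\Xi. \tag{24}$$

The function $NU_N+3P$ is coercive and strictly convex on $S_k$, and it remains convex after $Q$ is subtracted. Its value at any $h\in S_k$ thus exceeds its minimum by at least $Q(h-\check\theta_k)$. By (6), this means that
$$Q(\check\theta_k-\theta)+3P(\check\theta_k)\le Q(h-\theta)+3P(h)+2M(\check\theta_k-h)-Q(\check\theta_k-h).$$
Using (23) with $j=k$, we get
$$Q(\check\theta_k-\theta)+2P(\check\theta_k)\le Q(h-\theta)+4P(h)+40L_k+20\zeta+30\,\Xi .$$
Together with (24), this gives
$$Q(\check\theta-\theta)\le Q(h-\theta)+4P(h)+80L_k+40\zeta+60\,\Xi .$$
Take expectations, and use $\mathbb E\zeta\le0$ and Lemma 3. □
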